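# A Minimax Property of the Continuous Dynamic Robbins-Monro Procedure in High Dimension

Claude

*Autonomous unpublished manuscript*

A lower bound is proved for the error of an arbitrary procedure tracking a nonrandom moving root in white noise, under a one-sided condition on the regression function and a bound on the unknown part of the trend. For a scalar trend matrix, it shows that the dynamic Robbins-Monro procedure attains the minimax mean square error, constant included, at every fixed time, in the limit of growing dimension. For power-law trends and gradient regression functions with condition number $\kappa$, the largest possible relative improvement of the asymptotic error bound is of exact order $\kappa^{-1/2}$, provided the dimension is large enough.

**1.** Dupač [4] studied a Robbins-Monro procedure for a root moving according to $d\theta/dt=Q\theta+q$, with $Q$ known and $q$ unknown. For $|q|=O(t^{-3\alpha/2})$ and $|Q|=o(t^{-\alpha})$, he obtained errors of order $t^{-\alpha/2}$, and under local linearity their limit law. We ask how much could be gained by any other way of choosing the observation points and processing the data.

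The order of magnitude of such errors is well understood, mostly in discrete time. Upper bounds are given by Cutler, Drusvyatskiy and Harchaoui [2]. Lower bounds for all procedures, under various restrictions on the motion, are given by Besbes, Gur and Zeevi [1], Khodadadian [6], and Demidovich and Richtárik [3]; they leave a constant factor undetermined. Fahrbach et al. [5] optimize the gain by means of a differential inequality like the one behind our Theorem 1, but their lower bound concerns the stochastic gradient method only. The noiseless case is treated by Madden, Becker and Dall'Anese [8].

We determine the constant in high dimension. The main results are Theorems 2 and 4. The usual examples, which are linear with known slope, cannot give this constant, since on them the Robbins-Monro procedure can be improved (Remark 2). Our examples are nonlinear. At the points which a procedure is likely to visit, they agree with a linear function having a different root.

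**2.** Let $E_l$ be the $l$-dimensional Euclidean space. We are given numbers $\lambda,\sigma,r>0$, a continuous function $L(t)\ge0$ and a continuous matrix function $Q(t)$, $t\ge t_0$. Observation at the points $U(t)$ yields the process

$$dY(t)=R(t,U(t))\,dt+\sum_{j=1}^k\sigma_j(t,U(t))\,d\xi_j(t),\qquad Y(t_0)=0,\tag{1}$$

where the $\xi_j$ are independent standard Wiener processes. A *problem* consists of nonrandom $E_l$-valued functions $R,\sigma_j,\theta$ with the following properties.

(i) $R$ and $\sigma_j$ are continuous, and Lipschitz in $x$ on bounded sets of $(t,x)$.

(ii) $(R(t,x),x-\theta(t))\le-\lambda|x-\theta(t)|^2$.

(iii) $\sum_j|\sigma_j(t,x)|^2\le\sigma^2$.

(iv) $\theta$ is continuously differentiable, $\theta'=Q\theta+q$, $|q(t)|\le L(t)$, and $|\theta(t_0)|\le r$.

These are the basic assumptions of [4], with $C=I$, bounded noise, and named constants. For $\kappa\ge1$, we speak of a *$\kappa$-problem* if moreover

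(v) $R(t,\cdot)=-\nabla f_t$, where $f_t$ is $\lambda$-strongly convex with a $\kappa\lambda$-Lipschitz gradient; the noise term in (1) is $\sigma l^{-1/2}d\xi$, with $\xi$ a standard Wiener process in $E_l$.

A *procedure* is a pair of measurable nonanticipating functionals of $Y$ and of an auxiliary random element $\zeta$ independent of the noise. They are the observation point $U(t)$ and the estimate $\hat\theta(t)$, and they may depend on all the given quantities and on $\kappa$. We require only that the procedure be well defined. This means that $U$ is locally square integrable for all values of its arguments, and that (1), with the noise of (v), has a weak solution for every Borel $R$ of at most linear growth in $x$, locally uniformly in $t$.

The dynamic Robbins-Monro procedure is $U=\hat\theta=X$, where

$$dX=Q(t)X\,dt+a(t)\,dY,\qquad X(t_0)=0.\tag{2}$$

For a continuous real function $\mu$, let $v$ be the solution of

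$$v'=2\mu v+2L\sqrt v-\lambda^2\sigma^{-2}v^2,\qquad v(t_0)=r^2.\tag{3}$$

It exists and is positive for all $t\ge t_0$.

**Theorem 1.** *Let $(Q(t)x,x)\le\mu(t)|x|^2$ and $a(t)=\lambda\sigma^{-2}v(t)$. Then, for every problem in every dimension,*

$$E|X(t)-\theta(t)|^2\le v(t),\qquad t\ge t_0.$$

**Theorem 2.** *Let $Q(t)=\mu(t)I$, $T>t_0$ and $\kappa\ge17^2$. For every procedure in $E_l$ there is a $\kappa$-problem such that*

$$P\big\{|\hat\theta(T)-\theta(T)|^2\ge(1-17\kappa^{-1/2})\,v(T)\big\}\ge1-\varepsilon,$$

*where*

$$\varepsilon=3l(1+\Theta)\exp\Big(-\frac{l}{4\kappa^{3/2}}\Big),\qquad \Theta=\int_{t_0}^T\big(\lambda^2\sigma^{-2}v+Lv^{-1/2}\big)\,dt.$$

**Remark 1.** Take $\kappa=(l/(8\log l))^{2/3}$. For $Q=\mu I$, fixed $T$ and large $l$, the minimax mean square error at time $T$ then lies between

$$\Big(1-34\Big(\frac{\log l}{l}\Big)^{1/3}-\frac{3(1+\Theta)}l\Big)v(T)\qquad\text{and}\qquad v(T).$$

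Thus $v(T)$ is exactly the best error bound that can be guaranteed independently of the dimension. The procedure (2) attains it for all $T$ simultaneously.

In the next two theorems $Q$ need not be scalar. We assume instead the orders of magnitude used in [4]:

(vi) $t_0>0$, $0<\alpha<1$, $L(t)=L_0t^{-3\alpha/2}$ with $L_0>0$, and $|Q(t)|=o(t^{-\alpha})$.

Put

$$v_*=(2L_0\sigma^2/\lambda^2)^{2/3}.$$

**Theorem 3.** *Assume* (vi) *and let $a(t)=\lambda\sigma^{-2}v_*t^{-\alpha}$. Then $\limsup_{t\to\infty}t^\alpha E|X(t)-\theta(t)|^2$ is at most $v_*$ for every problem, and at most $(1-\frac1{12}\kappa^{-1/2})v_*$ for every $\kappa$-problem.*

**Theorem 4.** *Assume* (vi) *and $\kappa\ge17^2$. There is an $l_0$, depending on $\kappa$ only, with the following property. For every $l\ge l_0$ and every procedure in $E_l$, there is a single $\kappa$-problem for which*

$$\limsup_{t\to\infty}t^\alpha E|\hat\theta(t)-\theta(t)|^2\ge(1-18\kappa^{-1/2})\,v_*.$$

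**Remark 2.** Let $R(t,x)=-\lambda(x-\theta(t))$ and $Q=0$. For the gain $at^{-\alpha}$, the limit law of [4, Theorem 3] with $|q_\infty|=L_0$ has second moment $L_0^2/(a\lambda)^2+a\sigma^2/(2\lambda)$. Its minimum is $\frac34v_*$, attained by the gain of our Theorem 3.

Now take $U=0$ and use the classical triangular weights (cf. Sacks and Ylvisaker [12]):

$$\hat\theta(t)=\frac2{\lambda\Delta}\int_{t-\Delta}^t\Big(1-\frac{t-s}\Delta\Big)dY(s),\qquad \Delta^3=\frac{6\sigma^2}{\lambda^2L(t)^2}.$$

The bias is at most $(1+o(1))L(t)\Delta/3$ and the variance is $4\sigma^2/(3\lambda^2\Delta)$. This gives the smaller constant $3^{-1/3}v_*\approx0.693\,v_*$. So the linear theory makes (2) look inefficient. By Theorem 4, no constant below $v_*$ can be attained in all dimensions once local linearity is dropped.

We do not determine the exact minimax risk for fixed $l$ or fixed $\kappa$.

**3.** Replacing $x$ by $\lambda x/\sigma$ and $Y$ by $Y/\sigma$, we may suppose throughout that $\lambda=\sigma=1$.

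**Proof of Theorem 1.** Put $e=\theta-X$. With the gain $a=v$,

$$de=(Qe+q-vR(t,X))\,dt-v\sum_j\sigma_j(t,X)\,d\xi_j.$$

Use Itô's formula, (ii)–(iv) and $2|e|\le v^{1/2}+v^{-1/2}|e|^2$. The drift of $|e|^2$ is then at most

$$g(t)|e|^2+Lv^{1/2}+v^2,\qquad g=2\mu+Lv^{-1/2}-2v.$$

In particular, $X$ does not explode. Let $y$ solve

$$y'=gy+Lv^{1/2}+v^2,\qquad y(t_0)=r^2.\tag{4}$$

The process $(|e|^2-y)\exp(-\int_{t_0}^tg)$ is a local supermartingale, bounded below on bounded intervals. Hence $E|e|^2\le y$.

So far $v$ could have been any positive continuous gain. If $v$ solves (3), then $y=v$. ∎

**Proof of Theorem 2.** We let the root run away from the output $m(t)$ of a filter which is simulated in advance, with its own noise. The regression function is then made to point at $m(t)$ rather than at the root.

If $\varepsilon\ge1$ there is nothing to prove. So assume $\varepsilon<1$, which implies $l\ge\kappa$. Put

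$$K=\sqrt\kappa,\qquad \eta=1/K\le1/17,\qquad \beta=1-8\eta.$$

*(a) A convex function.* Let $m,u\in E_l$ and $p>0$ satisfy $|u|^2\le\beta Kp$. We construct a 1-strongly convex function $f$, with a $K^2$-Lipschitz gradient and with minimum at $\theta=m+u$, such that

$$|\nabla f(x)-K(x-m)|\le2K\sqrt{Kp}\qquad\text{for all }x,\tag{5}$$

and such that $\nabla f(x)=K(x-m)$ whenever $y=x-m$ satisfies

$$|y|^2\ge(1-\eta)p,\qquad |(y,u)|\le\eta\sqrt p\,|y|.\tag{6}$$

Put $n=m-u/(K-1)$ and $\rho=(1-\eta)^3\sqrt p$. Then

$$\theta-n=\frac u{1-\eta},\qquad (x-\theta)+(K-1)(x-n)=K(x-m).\tag{7}$$

Let $C$ be the convex hull of $\theta$ and the closed ball with centre $n$ and radius $\rho$. Let $\Pi$ be the projection onto $C$. Define

$$\varphi(s)=(K-1)\int_0^s\min\{Ks',s'+\rho\}\,ds',$$

$$g(x)=\varphi(|x-\Pi x|),\qquad f(x)=\tfrac12|x-\theta|^2+g(x).$$

The function $\Phi(x)=\varphi(|x|)$ is convex with a $K(K-1)$-Lipschitz gradient, because $\varphi''(s)$ and $\varphi'(s)/s$ lie in $[0,K(K-1)]$. Therefore $g(x)=\min_{x'\in C}\Phi(x-x')$ is convex, and

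$$g(x+z)\le\Phi(x+z-\Pi x)\le g(x)+(\nabla\Phi(x-\Pi x),z)+\tfrac12K(K-1)|z|^2.$$

It follows that $g$ is differentiable, that $\nabla g(x)=\nabla\Phi(x-\Pi x)$, and that $\nabla g$ is $K(K-1)$-Lipschitz [10, Theorem 2.1.5]. Thus $f$ has the required convexity and smoothness. Its minimum is at $\theta$, since $\theta\in C$. The formula for $\nabla g$ also shows that $\nabla f(x)$ is jointly continuous in $(x,m,u,p)$.

We have $0\le\varphi'(s)-(K-1)s\le(K-1)\rho$. By (7), the left side of (5) is therefore

$$|\nabla g(x)-(K-1)(x-n)|\le(K-1)(\rho+|\Pi x-n|).$$

Both $\rho$ and $|\theta-n|$ are at most $\sqrt{Kp}$, since $\beta\le(1-\eta)^2$. This proves (5).

Suppose now that (6) holds, and put $z=x-n=y+\eta u/(1-\eta)$. Since $|y|\ge(1-\eta)\sqrt p$,

$$|z|\ge\frac{(z,y)}{|y|}\ge|y|-\frac{\eta^2\sqrt p}{1-\eta}\ge(1-\eta)|y|\ge\frac\rho{1-\eta}.\tag{8}$$

Further,

$$(z,u)\le\eta\sqrt p\,|y|+\frac{\beta p}{1-\eta}\le\frac{1-7\eta}{(1-\eta)^2}\sqrt p\,|y|\le\frac{1-7\eta}{(1-\eta)^3}\sqrt p\,|z|.$$

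As $1-7\eta\le(1-\eta)^7$, we get $(z,\theta-n)\le\rho|z|$. So $C$ lies in the half-space $\{x':(x'-n,z)\le\rho|z|\}$. The point of this half-space nearest to $x$ is $n+\rho z/|z|$. It belongs to $C$, and hence equals $\Pi x$.

By (8), $K(|z|-\rho)\ge|z|$, so $\varphi'(|z|-\rho)=(K-1)|z|$. Thus $\nabla g(x)=(K-1)z$, and (7) gives $\nabla f(x)=K(x-m)$.

*(b) A random root.* Define the nonrandom functions

$$p=\eta\beta v,\qquad w=\beta(\beta-\eta)v,\qquad c=\frac{\beta L}{(\beta-\eta)\sqrt v},$$

$$h=v+\frac{2\eta L}{(\beta-\eta)\sqrt v},\qquad b=\sqrt{hw}>0.$$

Substitution of (3) gives

$$w'=2(\mu+c-h)w+b^2,\qquad p'=2\mu p+b^2-K^2p^2,\qquad p+w=\beta^2v.\tag{9}$$

Also $w\le Kp\le v$ and $\int_{t_0}^Th\,dt\le\Theta$.

Write $N(s)$ for the centred normal law with covariance $sI/l$. Take independent $u(t_0)\sim N(w(t_0))$, $m(t_0)\sim N(p(t_0))$, and a Wiener process $W$ with covariance $I/l$ per unit time. Denote this triple by $\omega$, and put

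$$du=(\mu+c-h)u\,dt-b\,dW,\qquad dB=dW+(h/b)u\,dt,\qquad dm=\mu m\,dt+b\,dB,$$

with $B(t_0)=0$. The Wiener terms cancel in $\theta=m+u$. Hence $\theta$ is continuously differentiable and

$$\theta'=\mu\theta+cu.\tag{10}$$

By (9), $u(t)\sim N(w(t))$.

We claim that $B$ has the law of $W$, and that $u(t)$ is independent of $\{m(s):s\le t\}$. The coordinates are independent, so consider one of them, multiplied by $\sqrt l$. The function $\gamma(t)=Eu(t)B(t)$ satisfies

$$\gamma'=(\mu+c-h)\gamma+hw/b-b=(\mu+c-h)\gamma,\qquad\gamma(t_0)=0.$$

So $\gamma=0$. The equation for $u$ then gives $Eu(t)B(s)=0$ for all $s\le t$. The equation for $B$ gives in turn $EB(t)B(s)=EB(s)^2=s-t_0$. All the variables are jointly Gaussian, and $m(t_0)$ is independent of $(u,B)$. The claim follows.

*(c) The root is usually admissible.* Let $A$ be the event

$$|\theta(t_0)|^2\le(1+\eta)\beta^2r^2,\qquad |u(t)|^2\le(1+\eta)w(t)\quad\text{for }t_0\le t\le T.$$

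Note that $(1+\eta)\beta\le1$, $\beta^2\le\beta-\eta$ and $(1+\eta)(\beta-\eta)\le\beta$. On $A$ we therefore have

$$|\theta(t_0)|\le r,\qquad |cu|^2\le\frac{(1+\eta)\beta^3}{\beta-\eta}L^2\le L^2,\qquad |u|^2\le\beta Kp.$$

For $\omega\in A$, apply (a) to $m(t),u(t),p(t)$ and put $R_1(t,x)=-\nabla f_t(x)$. By (10), $(R_1,\theta)$ is a $\kappa$-problem on $[t_0,T]$. It extends beyond $T$ by continuing $q$ within its bound and translating $f_T$ along with the root.

To estimate $P(A)$, put $\chi=u/\sqrt w$. By (9),

$$d\chi=-\tfrac12h\chi\,dt-\sqrt h\,dW.$$

Let $\tau=l\eta/8$ and $F=\exp\{\tau(|\chi|^2-1)\}$. Then

$$EF(t_0)=e^{-\tau}(1-\eta/4)^{-l/2}\le e^{\tau\eta/4}.$$

The drift of $F$ is $\tau hF\,(1-|\chi|^2+\eta|\chi|^2/4)$. It is nonpositive when $|\chi|^2\ge1+\eta/2$, and at most $\tau he^{\tau\eta/2}$ otherwise. Stopping when $|\chi|^2\ge1+\eta$, we obtain

$$P\Big\{\max_{[t_0,T]}|\chi|^2\ge1+\eta\Big\}\le(1+\tau\Theta)e^{-\tau\eta/2}.$$

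The vector $\theta(t_0)/(\beta r)$ has the law of $\chi(t_0)$. By Markov's inequality, the first condition in $A$ fails with probability at most $e^{-\tau\eta/2}$. Put $\delta=\exp(-l\eta^3/4)$. Since $\tau\eta/2=l\eta^2/16\ge l\eta^3/4$,

$$P(A^c)\le(2+l\Theta)\delta.\tag{11}$$

*(d) An auxiliary experiment.* Fix a procedure. Put $R_0(t,x)=K(m(t)-x)$, and define $R_1=R_0$ outside $A$. For $i=0,1$, let $P_i$ be the joint law of $(\omega,\zeta,Y)$ on $[t_0,T]$, when $\omega$ is drawn first and the procedure is then run with the regression function $R_i$.

We use the following form of Girsanov's theorem [7, Theorem 7.7]. If the drift functional is square integrable along every path, then the law of $Y$ is equivalent to the law of the noise alone, with density

$$\exp\Big\{l\int(R_i(s,U),dY)-\frac l2\int|R_i(s,U)|^2ds\Big\}.\tag{12}$$

It is applied for fixed $\omega$ and $\zeta$.

Under $P_0$, the process $Z=Y+K\int U\,ds$ satisfies $dZ=Km\,dt+l^{-1/2}d\xi$, with $\xi$ independent of $\omega$. For $i=0$, the density (12) on $[t_0,t]$ equals

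$$\exp\Big\{lK\int(m,dZ)-\frac{lK^2}2\int|m|^2ds\Big\}$$

times a factor not involving $\omega$. By Bayes' formula, the conditional law of $\omega$ given $\mathcal F_t=\sigma(\zeta,Y(s),s\le t)$ is therefore its conditional law given $\{Z(s):s\le t\}$.

The pair $(m,Z)$ is a linear Gaussian system. By the Kalman-Bucy theorem [7, Chapter 10], $m(t)$ is conditionally normal, and its covariance is $I/l$ times the solution of the Riccati equation in (9). By (b), $u(t)$ is independent of $\{m(s),Z(s):s\le t\}$. Consequently, under $P_0$ and given $\mathcal F_t$,

$$m(t)-E_0(m(t)\mid\mathcal F_t)\sim N(p(t))\quad\text{and}\quad u(t)\sim N(w(t))\quad\text{are independent.}\tag{13}$$

For $G\sim N(1)$, any $x\in E_l$, any unit vector $z$ and $s>0$,

$$P\{|G-x|^2<1-\eta\}\le e^{-l\eta^2/4},\qquad P\{|(G,z)|>s\}\le2e^{-ls^2/2}.\tag{14}$$

The first bound follows from $Ee^{-s|G-x|^2}\le(1+2s/l)^{-l/2}\le e^{-s+s^2/l}$ with $s=l\eta/2$. The second is the usual normal tail bound.

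Let $S$ be the event in the statement of the theorem. By (13) and (9), $\theta(T)$ is conditionally normal with covariance $\beta^2v(T)I/l$. Since $(1-\eta)\beta^2\ge1-17\eta$, (14) gives

$$P_0(S^c)\le\delta.\tag{15}$$

*(e) Comparison of the two experiments.* Fix $t$ and put $y=U(t)-m(t)$. By (13) and (14), the first inequality in (6) fails with $P_0$-probability at most $e^{-l\eta^2/4}$. The vector $u(t)$ is independent of $y$, and $w\le Kp$. So the second inequality fails with probability at most $2e^{-l\eta^3/2}$. Altogether, (6) fails with probability at most $3\delta^2$.

When (6) holds, $R_1(t,U(t))=R_0(t,U(t))$. In all cases, (5) bounds their difference by $2K\sqrt{v(t)}$. By (12), the Kullback-Leibler divergence is

$$\mathrm{KL}(P_0\|P_1)=\frac l2E_0\int_{t_0}^T|R_1(t,U)-R_0(t,U)|^2dt\le6l\kappa\Theta\delta^2.\tag{16}$$

Pinsker's inequality $|P_0(\cdot)-P_1(\cdot)|\le(\mathrm{KL}/2)^{1/2}$, together with (11), (15) and $l\ge\kappa$, yields

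$$P_1(A\cap S)\ge1-\big(3+l\Theta+\sqrt{3l\kappa\Theta}\big)\delta\ge1-\varepsilon.$$

Hence some $\omega\in A$ gives $S$ a probability of at least $1-\varepsilon$. This $\omega$ determines the required nonrandom problem. ∎

**Proof of Theorem 3.** In this proof $v(t)=v_*t^{-\alpha}$, so that $a=v$ and $L=\frac12v^{3/2}$. We use the following elementary fact. If $F\ge0$, $c_1,c_2>0$ and

$$F'\le-(c_1+o(1))vF+(c_2+o(1))v^2,\quad\text{then}\quad\limsup F/v\le c_2/c_1.\tag{17}$$

Indeed, $v'=o(v^2)$ gives $(F/v)'\le v\,[-(c_1+o(1))F/v+c_2+o(1)]$, and $\int^\infty v\,dt=\infty$.

With $\mu=|Q|$, equation (4) reads $y'=(2|Q|-\frac32v)y+\frac32v^2$. The first assertion follows from (17).

For a $\kappa$-problem the coefficients are globally Lipschitz, so all moments are finite. Put

$$e=\theta-X,\qquad \tilde e=e-Ee,\qquad n=R(t,X)-e,$$

$$M=E|e|^2,\qquad D=E|\tilde e|^2,\qquad J=E(n,e).$$

Here $n=-\nabla g_t(X)$, where $g_t(x)=f_t(x)-\frac12|x-\theta(t)|^2$. This function is convex, and its gradient is $(\kappa-1)$-Lipschitz and vanishes at $\theta(t)$. Hence $(n,e)\ge0$ and $|n|^2\le(\kappa-1)(n,e)$ [10, Theorem 2.1.5]. By monotonicity of $\nabla g_t$ and the Schwarz inequality,

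$$0\le E(\nabla g_t(X)-\nabla g_t(EX),X-EX)=E(n,\tilde e)\le\sqrt{(\kappa-1)JD}.$$

Since $q$ is nonrandom,

$$2E(q,e)\le2L\sqrt{M-D}\le\tfrac12v^2+\tfrac12v(M-D).$$

Itô's formula now gives

$$M'\le2|Q|M-\tfrac32vM+\tfrac32v^2-v\big(\tfrac12D+2J\big),$$

$$D'=2E(Q\tilde e,\tilde e)-2vD-2vE(n,\tilde e)+v^2.$$

The second relation and (17) show that $\limsup D/v\le\frac12$.

Put $\nu=1/(1+\sqrt\kappa)$ and $H=M-\nu D\ge M/2$. Then

$$H'\le8|Q|H-\tfrac32vH+(\tfrac32-\nu)v^2-v\Big[\tfrac12(1-\nu)D+2J-2\nu\sqrt{(\kappa-1)JD}\Big].$$

The bracket is nonnegative, because $\nu^2(\kappa-1)\le1-\nu$. By (17), $\limsup H/v\le1-\frac23\nu$. Therefore

$$\limsup M/v\le1-\tfrac23\nu+\tfrac12\nu\le1-\tfrac1{12}\kappa^{-1/2}.\qquad∎$$

**Proof of Theorem 4.** We keep the notation $K,\eta$. We first construct an example which starts and ends at the trivial problem $\theta=0$, $R(t,x)=-x$. Then we join rescaled copies of such examples.

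*(a) One block.* We claim that there are $L_2<\frac12$, $0<T<T'$ and $l_0$, depending on $\kappa$ only, with the following property. For $l\ge l_0$ and every procedure on $[-1,T']$, there is a pair $(R,\theta)$ satisfying (i), (ii) and (v) such that:

- $\theta$ is continuously differentiable and $|\theta'|\le L_2$;
- at both endpoints, $\theta=\theta'=0$ and $R(t,x)=-x$;
- $E|\hat\theta(T)-\theta(T)|^2\ge1-18\eta$.

The solution of $y'=L_1-y^3/2$, $y(0)=0$, tends to $(2L_1)^{1/3}$. So we can choose $0<L_1<L_2<\frac12$ and $T$ with $y(T)^2\ge1-\eta/2$.

Carry out the construction of Theorem 2 on $[0,T]$, with $\mu=0$, $L=L_1$ and $r=1/l$. The function $\sqrt v$ solves the same equation as $y$. For large $l$ we thus have $1/l\le\sqrt v\le1$ and $v(T)\ge1-\eta/2$. Hence $\Theta\le T(1+l)$, and $\varepsilon\to0$ as $l\to\infty$.

For $\omega\in A$, extend the problem to $-1\le t\le0$ as follows. With $\psi(t)=(1-t^2)^2$, put

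$$\theta(t)=\psi(t)\theta(0)+t(1+lt)_+^2\,\theta'(0),$$

$$R_1(t,x)=-(1-\psi(t))(x-\theta(t))+\psi(t)R_1(0,x-\theta(t)+\theta(0)).\tag{18}$$

The extended root is continuously differentiable, the endpoint conditions hold at $-1$, and (i), (ii), (v) are preserved. The derivative of $t(1+lt)_+^2$ lies in $[-\frac13,1]$, and $|\psi'|\le2$. Thus, on $[-1,0]$ and for large $l$,

$$|\theta'|\le L_1+2/l\le L_2,\qquad|\theta|\le2/l.$$

On $[-1,0]$ put $R_0(t,x)=-(1+(K-1)\psi(t))x$, and again $R_1=R_0$ outside $A$. Under $P_0$, the observations on $[-1,0]$ are independent of $\omega$ and may be included in $\zeta$. So (13) and (15) remain valid, and the contribution of $[0,T]$ to the divergence is still bounded by (16).

On $A$ we have $|u(0)|\le1/l$, and the right side of (5) at $t=0$ is at most $2K/l$. Therefore, on $[-1,0]$,

$$|R_1-R_0|\le K|\theta(t)|+K|u(0)|+2K/l\le5K/l.$$

This interval adds at most $25\kappa/(2l)$ to the divergence. As before, some $\omega\in A$ gives

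$$E|\hat\theta(T)-\theta(T)|^2\ge(1-o(1))(1-17\eta)(1-\eta/2),$$

where $o(1)$ tends to zero as $l\to\infty$, uniformly in the procedure. For large $l$ the right side is at least $1-18\eta$.

It remains to continue the problem after $T$. Reduce the velocity of $\theta$ linearly to zero in unit time. Then return $\theta$ to the origin along a segment, starting and ending at rest, with speed at most $L_2$. Since $|\theta(T)|\le1+T$, this can be completed at a time $T'$ independent of $\omega$ and $l$. Define the regression function as in (18), with $T$ in place of $0$ and with $\psi$ decreasing continuously from 1 to 0. The claim is proved.

*(b) Joining the blocks.* Fix $l\ge l_0$ and a procedure. Suppose that a $\kappa$-problem has been defined up to some time, at which $\theta=\theta'=0$ and $R(t,x)=-x$. Initially this time is $t_0$. Continue with the trivial problem up to a large time $s$.

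Put $d=v_*s^{-\alpha}$ and introduce

$$t=s+\frac{\tau+1}d,\qquad \tilde x=d^{-1/2}x,\qquad \tilde Y(\tau)=d^{1/2}(Y(t)-Y(s)),\qquad-1\le\tau\le T'.$$

In these variables (1) retains its form, with the same noise intensity and with $\tilde R(\tau,\tilde x)=d^{-1/2}R(t,x)$. Conditions (ii) and (v) are unchanged. The given procedure becomes a procedure on $[-1,T']$, whose auxiliary element consists of $\zeta$ and the observations before $s$. Choose its block according to (a), and transform the block back to the original variables.

On the corresponding time interval,

$$|q(t)|=|\theta'(t)-Q(t)\theta(t)|\le d^{3/2}L_2+|Q(t)|\,d^{1/2}L_2(T'+1)=d^{3/2}(L_2+o(1))$$

as $s\to\infty$, uniformly over all blocks. The interval has length $O(s^\alpha)=o(s)$, so on it $L(t)=d^{3/2}(\frac12+o(1))$. Hence (iv) holds if $s$ was chosen large enough. At the time $t=s+(T+1)/d$,

$$t^\alpha E|\hat\theta(t)-\theta(t)|^2\ge s^\alpha E|\hat\theta(t)-\theta(t)|^2\ge(1-18\eta)v_*.$$

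Repeat this step with $s\to\infty$. Later blocks do not affect the law of earlier observations. We obtain one $\kappa$-problem for which the last inequality holds along a sequence $t\to\infty$. ∎

Three ideas in the proof of Theorem 2 come from other settings. Gaussian priors concentrating near the boundary of the admissible set are due to Pinsker [11]. The continual amplification of a filter's own error, as in (10), is the principle of the feedback code of Schalkwijk and Kailath [13]. Hiding a direction from all queries in high dimension is a standard device in the complexity theory of optimization, going back to Nemirovsky and Yudin [9].
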